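\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}\def\C{\mathbb C}\def\H{\mathbb H}
\def\RP{\mathbb{RP}}\def\cL{\mathcal L}\def\ii{\mathbf i}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{\it Example}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{\bf Simultaneous diagonalization via congruence of Hermitian
matrices: a criterion with linearly many equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le and Nguyen proved that $m$ Hermitian matrices are simultaneously
diagonalizable via $*$-congruence (SDC) exactly when a system of
$m(m-1)/2$ linear matrix equations has a positive definite solution.
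We show that $2m-3$ explicit combinations of these equations have the same
positive definite solutions, for matrices of every size. Among real
combinations chosen independently of the matrices, this number is the least
possible when $m-1$ is a power of two, and is within $6\log_2m$ of the least
possible for every $m\ge2$. For each $\eta>0$ we also give
$O(m^{1+\eta})$ combinations whose residuals bound those of the full system,
in a weighted Frobenius norm, up to a factor polynomial in $m$ and independent
of the matrix size. Finally, a collection is SDC as soon as every pair in its
real span is SDC. Hence one equation suffices if it may depend on the matrices.
\end{abstract}

\section{Introduction}

\textbf{Notation and preliminaries}.
Throughout, $m\ge2$ and $C_1,\dots,C_m$ belong to the set $\H^n$ of $n\times n$
Hermitian matrices. Their real span is $\cL$, and
$\mathbf C(\lambda)=\sum_i\lambda_iC_i$ for $\lambda\in\R^m$. The collection is
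\textit{SDC} if some nonsingular $P$ makes every $P^*C_iP$ diagonal. We write
$\ii$ for the imaginary unit, $[A,B]=AB-BA$, and $\|\cdot\|$ for the Frobenius
norm. For a positive definite $X$, written $X\succ0$, put
\[
[A,B]_X=AXB-BXA,\qquad \|Y\|_X=\|X^{1/2}YX^{1/2}\|.
\]
The identity
\begin{equation}\label{eq:red}
X^{1/2}[A,B]_XX^{1/2}=[X^{1/2}AX^{1/2},\,X^{1/2}BX^{1/2}]
\end{equation}
reduces statements about a fixed $X\succ0$ to the case $X=I$.

Our starting point is the main theorem of Le and Nguyen. We include its short
proof.

\begin{lemm}[\cite{LN}]\label{lem:LN}
The matrices $C_1,\dots,C_m$ are SDC if and only if some $X\succ0$ solves
\begin{equation}\label{eq:full}
[C_i,C_j]_X=0,\qquad 1\le i<j\le m.
\end{equation}
For real $C_i$, both $X$ and the diagonalizing matrix can be taken real.
\end{lemm}
\begin{proof}
If $P$ diagonalizes the collection, take $X=PP^*$. Conversely, by
\eqref{eq:red} the Hermitian matrices $X^{1/2}C_iX^{1/2}$ commute. They are
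therefore diagonalized by one unitary $U$, and we take $P=X^{1/2}U$. In the
real case, replace $X$ by its real part and choose $U$ real orthogonal.
\end{proof}

By a \textit{system of length $N$} we mean $N$ matrix equations
\begin{equation}\label{eq:sys}
R_k(X):=\sum_{i<j}w^k_{ij}\,[C_i,C_j]_X=0,\qquad k=1,\dots,N,
\end{equation}
with real coefficients that depend neither on $n$ nor on the $C_i$. A system
\begin{enumerate}[(i)]
\item \textit{decides SDC} if, for every $n$ and every collection, it has a
solution $X\succ0$ precisely when the collection is SDC;
\item is \textit{exact} if, for every $n$ and every collection, it has the same
positive definite solutions as \eqref{eq:full}.
\end{enumerate}
Exact systems decide SDC by Lemma \ref{lem:LN}. Let $\nu(m)$ be the least length
of a system that decides SDC. Appending a zero matrix shows that $\nu$ is
nondecreasing. Nothing is gained by allowing arbitrary real combinations
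$\sum_{i,j}w_{ij}C_iXC_j$, since the case $n=1$ forces $w_{ij}=-w_{ji}$.

We will use the following form of the Jacobi identity twice.

\begin{lemm}\label{lem:jac}
For all $A,B,C,D\in\C^{n\times n}$,
\[
\tr([A,B][C,D])-\tr([A,C][B,D])+\tr([A,D][B,C])=0.
\]
\end{lemm}
\begin{proof}
The left side is $\tr\big(A([B,[C,D]]+[C,[D,B]]+[D,[B,C]])\big)$.
\end{proof}

\noindent\textbf{History of the problem}.
Hiriart-Urruty \cite{HU} asked for usable SDC conditions for more than two
matrices. Jiang and Li \cite{JL} gave such conditions under a semidefiniteness
assumption. The real symmetric, complex symmetric and Hermitian problems were
then solved in \cite{NNLS}, \cite{BMV} and \cite{LN}, respectively. Later work
includes limits of SDC collections \cite{WJ}, a criterion by idempotents
\cite{FHH}, and a coordinate-free treatment \cite{Go}. The commutation
criteria in \cite{LN,WJ,Go} impose a relation on every pair of matrices, and
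Lemma \ref{lem:LN} gives $\nu(m)\le m(m-1)/2$. We know of no smaller bound in
the SDC literature.

Random choices allow much shorter tests. Koiran and Saha \cite{KS} test the
slices of a cubic form using three random linear combinations. He and Kressner
\cite{HK} diagonalize an SDC collection using two. These methods succeed with
high probability on each given input, whereas the systems \eqref{eq:sys} must
work for all inputs at once.

Several ingredients of this paper come from other subjects. An analytic
Hermitian matrix function that commutes with its derivative has commuting
values; see Campbell \cite{Ca}, Goff \cite{Gf} and the algebraic extension
\cite{AEG}. That theorem contains the Hermitian case $s=1$ of Lemma
\ref{lem:poly} below. The count $2m-3$ also occurs for the equations defining
$2\times m$ matrices of rank at most one \cite{BS}. Lemma \ref{lem:oct} is the
constant-field form of an identity behind the self-duality equations of gauge
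theory \cite{CDFN}. Constructing nonsingular bilinear maps from polynomials
and division algebras, and obstructing them through projective spaces, is
classical \cite{La,MS}.

\medskip\noindent\textbf{Contribution of the paper}.
\begin{itemize}
\item Theorem \ref{th:main} replaces \eqref{eq:full} by an exact system of
length $2m-3$. It assumes no definiteness, nonsingularity or genericity of the
$C_i$. Corollary \ref{co:sds} shortens the similarity criterion of \cite{LN}
in the same way.
\item Theorem \ref{th:opt} shows that $\nu(m)=2m-3$ when $m-1$ is a power of
two, and that $2m-6\log_2m\le\nu(m)\le2m-3$ in general. It also determines
$\nu(m)$ for $m\le9$ and $m=16$.
\item Theorem \ref{th:stab} makes the reduction quantitative, uniformly in $n$.
For fixed $\eta>0$, a system of length $O(m^{1+\eta})$ controls every residual
of \eqref{eq:full} in the norm $\|\cdot\|_X$, with a loss polynomial in $m$.
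The key step is a quantitative form of the Campbell--Goff theorem for
polynomials.
\item Theorem \ref{th:pair} weakens the hypothesis of Lemma \ref{lem:LN} in a
second way. It is enough that each pair $A,B\in\cL$ has its own solution
$X\succ0$ of $AXB=BXA$.
\end{itemize}

\noindent\textbf{Plan of the paper}.
Section \ref{sec:lin} constructs the short systems and proves the lower bounds.
Section \ref{sec:stab} treats stability, and Section \ref{sec:pair} treats
pairs. The last section lists what remains open. An elementary polynomial
estimate is proved in the appendix.

\section{SDC conditions with linearly many equations}\label{sec:lin}

\subsection{Matrix polynomials with commuting coefficients}

The next lemma is used with $s=1$ for the main criterion, and with $s=2,4,8$
for the shorter systems of Subsection \ref{sub:opt}.

\begin{lemm}\label{lem:poly}
Let $A_a(t)=\sum_kA_{ak}t^k$, $a=1,\dots,s$, be $n\times n$ matrix polynomials
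with
\begin{equation}\label{eq:poly}
[A_a(t),A_b(t)]\equiv0\quad(1\le a,b\le s),\qquad
\sum_{a=1}^s[A_a(t),A_a'(t)]\equiv0.
\end{equation}
Assume that all $A_{ak}$ are Hermitian, or that $s=1$ and all $A_{1k}$ are
diagonalizable via similarity. Then all the $A_{ak}$ commute with one another.
\end{lemm}
\begin{proof}
The constant terms commute and are diagonalizable. After a similarity, unitary
in the Hermitian case, we have $A_{a0}=\diag(d_{a1},\dots,d_{an})$. Let
$\mathcal Z$ be the algebra of matrices commuting with every $A_{a0}$. A matrix
lies in $\mathcal Z$ if and only if its $(p,q)$ entry vanishes whenever the
vector
\[
u=(d_{ap}-d_{aq})_{a=1}^s
\]
is nonzero.

We show by induction on $k$ that $A_{ak}\in\mathcal Z$ for all $a$. This holds
for $k=0$. Let $k\ge1$ and suppose it holds for smaller indices. In
\eqref{eq:poly}, take the coefficient of $t^k$ in the first identity and that
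of $t^{k-1}$ in the second. The terms involving only indices below $k$ lie in
$\mathcal Z$, so
\[
[A_{a0},A_{bk}]-[A_{b0},A_{ak}]\in\mathcal Z,\qquad
k\sum_a[A_{a0},A_{ak}]\in\mathcal Z.
\]
Fix $(p,q)$ with $u\ne0$, and let $v_a$ be the $(p,q)$ entry of $A_{ak}$. Then
$u_av_b=u_bv_a$ and $\sum_au_av_a=0$. Consequently
\[
\Big(\sum_au_a^2\Big)v_b=u_b\sum_au_av_a=0.
\]
Either $u$ is real or $s=1$, so $\sum_au_a^2\ne0$. Hence $v=0$, which completes
the induction.

Now write $A_a=A_{a0}+tB_a$. The constant terms commute with all coefficients,
so $[A_a,A_b]=t^2[B_a,B_b]$ and $[A_a,A_a']=t^2[B_a,B_a']$. Thus the $B_a$
satisfy the hypotheses, and induction on the maximal degree finishes the proof.
\end{proof}

\subsection{An equivalent condition with $2m-3$ equations}

\begin{theo}\label{th:main}
Let $C_1,\dots,C_m\in\H^n$ and $C(t)=\sum_{i=1}^mt^{i-1}C_i$. Fix distinct real
numbers $t_1,\dots,t_{2m-3}$. The following are equivalent.
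\begin{enumerate}[\rm(i)]
\item The matrices $C_1,\dots,C_m$ are SDC.
\item Some $X\succ0$ solves the $2m-3$ equations
\begin{equation}\label{eq:short}
\sum_{\substack{i<j\\ i+j=k}}(j-i)\,(C_iXC_j-C_jXC_i)=0,
\qquad k=3,\dots,2m-1.
\end{equation}
\item Some $X\succ0$ solves the $2m-3$ equations
\begin{equation}\label{eq:nodes}
C(t_k)\,X\,C'(t_k)=C'(t_k)\,X\,C(t_k),\qquad k=1,\dots,2m-3.
\end{equation}
\end{enumerate}
Moreover, \eqref{eq:full}, \eqref{eq:short} and \eqref{eq:nodes} have the same
positive definite solutions. For real $C_i$, both $X$ and the diagonalizing
matrix can be taken real.
\end{theo}
\begin{proof}
The polynomial
\[
[C(t),C'(t)]_X=\sum_{i<j}(j-i)\,t^{i+j-3}[C_i,C_j]_X
\]
has degree at most $2m-4$. Each of \eqref{eq:short} and \eqref{eq:nodes}
therefore says that it vanishes identically. This certainly follows from
\eqref{eq:full}. Conversely, suppose it vanishes and $X\succ0$. By
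\eqref{eq:red}, Lemma \ref{lem:poly} applies to $A_1(t)=X^{1/2}C(t)X^{1/2}$
and gives \eqref{eq:full}. The remaining claims follow from Lemma \ref{lem:LN}.
\end{proof}

The other criterion of \cite{LN} (see also \cite[Proposition 1]{WJ}) concerns a
nonsingular $\mathbf C(\lambda)$. It says that the collection is SDC if and
only if the matrices $\mathbf C(\lambda)^{-1}C_i$ commute and are similar to
real diagonal matrices. It can be shortened too.

\begin{coro}\label{co:sds}
Let $m\ge3$, let $\mathbf C(\lambda)$ be nonsingular, and number the matrices
so that $\lambda_m\ne0$. Put $M_i=\mathbf C(\lambda)^{-1}C_i$. The collection
is SDC if and only if $M_1,\dots,M_{m-1}$ are similar to real diagonal matrices
and satisfy the $2m-5$ relations
\[
\sum_{\substack{i<j\le m-1\\ i+j=k}}(j-i)[M_i,M_j]=0,\qquad k=3,\dots,2m-3.
\]
\end{coro}
\begin{proof}
Necessity follows from the quoted criterion. For sufficiency, Lemma
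\ref{lem:poly} shows that $M_1,\dots,M_{m-1}$ commute, so one similarity makes
them real diagonal. It does the same for
$M_m=\lambda_m^{-1}(I-\sum_{i<m}\lambda_iM_i)$. The quoted criterion now
applies.
\end{proof}

Theorem \ref{th:main} shortens the first stage of the two-stage method of
\cite{LN}, and leaves its second stage unchanged.

\begin{algo} Solving the Hermitian SDC problem with $2m-3$ equations.

\smallskip\noindent
\fbox{\parbox{0.97\textwidth}{
\textsc{Input}: $C_1,\dots,C_m\in\H^n$.\\
\textsc{Output}: A diagonalizing matrix $P$, or the answer ``not SDC''.

\smallskip
\textit{Step 1}: Look for $X\succeq I$ solving \eqref{eq:short}. If this
semidefinite program is infeasible, answer ``not SDC''.

\textit{Step 2}: Diagonalize the commuting matrices $X^{1/2}C_iX^{1/2}$ by a
unitary $U$, and return $P=X^{1/2}U$.}}
\end{algo}

\subsection{The least number of equations}\label{sub:opt}

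For $m\in\{2,4,8\}$, identify $\R^m$ with the complex numbers, the quaternions
or the octonions, with standard basis $e_1,\dots,e_m$. The vectors
\begin{equation}\label{eq:oct}
(w_{ij}^1,\dots,w_{ij}^{m-1})=\operatorname{Im}(\bar e_ie_j)\in\R^{m-1}
\end{equation}
define a system \eqref{eq:sys} of length $m-1$.

\begin{lemm}\label{lem:oct}
For $m\in\{2,4,8\}$ and $X\succ0$, the system \eqref{eq:oct} satisfies
\[
\sum_{k=1}^{m-1}\|R_k(X)\|_X^2=\sum_{i<j}\|[C_i,C_j]_X\|_X^2.
\]
In particular, it is exact.
\end{lemm}
\begin{proof}
We may take $X=I$. The map $(u,v)\mapsto\operatorname{Im}(\bar uv)$ is
skew-symmetric, and
\[
|\operatorname{Im}(\bar uv)|^2=|u|^2|v|^2-\langle u,v\rangle^2
=\sum_{i<j}(u_iv_j-u_jv_i)^2.
\]
Hence the quadratic form
\[
\sum_k\Big(\sum_{i<j}w^k_{ij}p_{ij}\Big)^2-\sum_{i<j}p_{ij}^2
\]
vanishes whenever $p_{ij}=u_iv_j-u_jv_i$. The ideal of relations among these
minors is generated by the Pl\"ucker quadrics
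$p_{ij}p_{kl}-p_{ik}p_{jl}+p_{il}p_{jk}$, so the form is a linear combination
of them. In this identity of quadratic forms, replace $p_{ij}p_{kl}$ by
$-\tr([C_i,C_j][C_k,C_l])$. This is the Frobenius inner product of the two
skew-Hermitian commutators. Every Pl\"ucker quadric becomes zero by Lemma
\ref{lem:jac}, and the claim follows.
\end{proof}

For the lower bounds we use Stiefel--Whitney classes \cite[\S4]{MS} and the
following published results. Here $\sigma(p)$ is the number of ones in the
binary expansion of $p$.
\begin{itemize}
\item (Hirsch \cite{Hi}) If the tangent bundle of a closed manifold $M$ embeds
in the trivial bundle of rank $N>\dim M$, then $M$ immerses in $\R^N$.
\item (Davis \cite{Da}) For $p\ge1$, $\RP^{2(p+\sigma(p)-1)}$ does not immerse
in $\R^{4p-2\sigma(p)}$.
\item (James \cite{Ja}) $\RP^{15}$ does not immerse in $\R^{21}$.
\end{itemize}

\begin{theo}\label{th:opt}
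Let $m\ge2$.
\begin{enumerate}[\rm(i)]
\item $2m-6\lfloor\log_2m\rfloor\le\nu(m)\le2m-3$.
\item If $m=2^r+1$ with $r\ge0$, then $\nu(m)=2m-3$.
\item If $m=sq$ with $s\in\{2,4,8\}$ and $q\ge2$, then $\nu(m)\le2m-s-2$.
\item For $m=2,\dots,9$ the values of $\nu(m)$ are $1,3,3,7,7,7,7,15$.
Also, $\nu(16)=22$.
\end{enumerate}
The upper bounds are given by exact systems. The lower bounds hold even for
systems required to decide SDC only on real symmetric $2\times2$ matrices.
\end{theo}
\begin{proof}
\textit{Upper bounds}. Theorem \ref{th:main} gives $\nu(m)\le2m-3$. For (iii),
put
\[
A_a(t)=\sum_{k=0}^{q-1}t^kC_{ks+a},\qquad a=1,\dots,s.
\]
Impose the $s-1$ equations \eqref{eq:oct} on $A_1(t),\dots,A_s(t)$, identically
in $t$. They have degree at most $2q-2$ in $t$. Impose also
$\sum_a[A_a(t),A_a'(t)]_X\equiv0$, which has degree at most $2q-4$. Taking
coefficients gives a system of length
\[
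(s-1)(2q-1)+(2q-3)=2m-s-2.
\]
Let $X\succ0$ solve it; we may take $X=I$. By Lemma \ref{lem:oct}, the
matrices $A_1(t),\dots,A_s(t)$ commute for each real $t$. Thus
\eqref{eq:poly} holds, and Lemma \ref{lem:poly} shows that the system is exact.

\smallskip
\textit{Lower bounds}. Let a system \eqref{eq:sys} of length $N$ decide SDC on
real symmetric $2\times2$ matrices. Define $\beta:\R^m\times\R^m\to\R^N$ by
\[
\beta_k(u,v)=\sum_{i<j}w_{ij}^k(u_iv_j-u_jv_i).
\]

\noindent\textit{Claim. If $u,v$ are linearly independent, then
$\beta(u,v)\ne0$.} Consider
\begin{equation}\label{eq:pauli}
S_i=\begin{bmatrix}u_i&v_i\\v_i&-u_i\end{bmatrix},\qquad
[S_i,S_j]=(u_iv_j-u_jv_i)\begin{bmatrix}0&2\\-2&0\end{bmatrix}.
\end{equation}
The span of the $S_i$ is two-dimensional, and all its nonzero elements are
nonsingular. So it is not congruent to the space of real diagonal matrices,
and the $S_i$ are not SDC. Therefore $X=I$ does not solve the system for this
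collection, which proves the claim.

The tangent bundle of $\RP^{m-1}$ is
\[
T=\{(u,v):|u|=1,\ v\perp u\}\big/\big((u,v)\sim(-u,-v)\big).
\]
The map $\beta$ is well defined on $T$ and linear on each fibre. By the claim
it is injective on each fibre. Hence $T\oplus\xi$ is trivial of rank $N$, for
some bundle $\xi$ of rank $N-m+1\ge0$.

The total Stiefel--Whitney class of $\xi$ is $(1+x)^{-m}$ in
$\mathbb F_2[x]/(x^m)$. If $m=2^r+1$, then $(1+x)^{2^{r+1}}=1$ in this ring,
and the class equals $(1+x)^{m-2}$. Its term $x^{m-2}$ is nonzero. Thus
$N-m+1\ge m-2$, which proves (ii).

For (i), put $\ell=\lfloor\log_2m\rfloor$ and
$p=\lfloor(m-1)/2\rfloor-\ell+1$. Since $4p-2\ell\ge2m-6\ell$, it suffices to
show that $N\ge4p-2\ell$. This is trivial if $p\le0$. Otherwise
$1\le p<2^\ell$, so $\sigma(p)\le\ell$ and $2(p+\sigma(p)-1)\le m-1$. By
Hirsch's theorem, $\RP^{m-1}$ immerses in $\R^{N+1}$, and hence so does
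$\RP^{2(p+\sigma(p)-1)}$. Davis's theorem gives
$N+1>4p-2\sigma(p)\ge4p-2\ell$.

The values for $m\le9$ follow from (ii), Lemma \ref{lem:oct} and the
monotonicity of $\nu$. For $m=16$, part (iii) with $s=8$ gives $\nu(16)\le22$.
The theorems of Hirsch and James exclude $N\le21$.
\end{proof}

\subsection{Examples}

\begin{exam}
For $m=4$, Lemma \ref{lem:oct} says that $C_1,\dots,C_4$ are SDC if and only if
some $X\succ0$ satisfies
\[
[C_1,C_2]_X=[C_3,C_4]_X,\quad [C_1,C_3]_X=[C_4,C_2]_X,\quad
[C_1,C_4]_X=[C_2,C_3]_X.
\]
For $m=8,16,17$, the system \eqref{eq:full} has $28,120,136$ equations. The
shortest systems have $7,22,31$.\hfill$\diamond$
\end{exam}

\begin{exam}
No such reduction holds for arbitrary square matrices. If $N<m(m-1)/2$, there
is a nonzero real skew-symmetric matrix $[p_{ij}]$ with
$\sum_{i<j}w^k_{ij}p_{ij}=0$ for all $k$. Using matrix units indexed by
$0,\dots,m+1$, put $M_i=E_{0i}+\frac12\sum_jp_{ji}E_{j,m+1}$. Then
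$[M_i,M_j]=p_{ij}E_{0,m+1}$. All $N$ combinations vanish, but the $M_i$ do not
commute.\hfill$\diamond$
\end{exam}

\section{Stability of the reduced systems}\label{sec:stab}

A numerical solver satisfies equations only approximately. We therefore ask
whether small residuals in a short system force small residuals in
\eqref{eq:full}. For $m\le8$, Lemma \ref{lem:oct} answers this without any
loss. For general $m$ we start from an integral identity.

\subsection{Polynomials that almost commute with their derivative}

\begin{lemm}\label{lem:disc}
Let $P(z)$ be a matrix polynomial whose values on $|z|=1$ are normal. Then,
with respect to area measure,
\[
\int_{|z|<1}\|[P(z),P'(z)]\|^2=2\int_{|z|<1}\|[P'(z),P(z)^*]\|^2.
\]
\end{lemm}
\begin{proof}
Lemma \ref{lem:jac}, applied to $S,T,S^*,T^*$, reads
\[
\|[S,T]\|^2=\|[T,S^*]\|^2-\tr([S,S^*][T,T^*]).
\]
Put $H=[P,P^*]$. Its Wirtinger derivatives satisfy
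\[
\partial H=[P',P^*],\qquad \bar\partial H=(\partial H)^*,\qquad
\bar\partial\partial H=[P',(P')^*].
\]
Taking $S=P$ and $T=P'$ gives
\[
\|[P,P']\|^2=\|\partial H\|^2-\tr(H\,\bar\partial\partial H).
\]
Since $H=0$ on the unit circle, integration by parts gives
\[
-\int\tr(H\,\bar\partial\partial H)=\int\tr(\bar\partial H\,\partial H)
=\int\|\partial H\|^2.\qedhere
\]
\end{proof}

\begin{lemm}\label{lem:goff}
Let $A(t)$ have Hermitian coefficients and degree at most $d$, where $d\ge1$.
Then
\[
\max_{s,t\in[-1,1]}\|[A(s),A(t)]\|\le
10^{8d}\max_{t\in[-1,1]}\|[A(t),A'(t)]\|.
\]
\end{lemm}
\begin{proof}
Let $\omega$ be the maximum on the right. The polynomial
\[
P(z)=z^dA\big((z+z^{-1})/2\big)
\]
has degree at most $2d$ and Hermitian coefficients, so $P(z)^*=P(\bar z)$. For
$z=e^{\ii\theta}$, the matrix $P(z)=z^dA(\cos\theta)$ is normal, and
\[
[P(z),P'(z)]=z^{2d}\,\frac{1-z^{-2}}2\,[A(\cos\theta),A'(\cos\theta)].
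\]
By the maximum principle, $\|[P,P']\|\le\omega$ on the unit disc.

The polynomial $G(x,y)=[P'(x+\ii y),P(x-\ii y)]$ has degree at most $4d-1$ in
each variable. The square $[-\frac12,\frac12]^2$ lies in the unit disc. By Lemma
\ref{lem:disc}, the integral of $\|G\|^2$ over this square is at most
$\pi\omega^2/2\le4\omega^2$. Applying Lemma \ref{lem:leg} of the appendix in
each variable, we obtain
\[
\|G(x,y)\|\le2\cdot10^{8d-2}\omega
\qquad(x,y\in\C,\ |x|,|y|\le1).
\]
For $|z|,|\zeta|\le1$, take $x=(z+\zeta)/2$ and $y=(z-\zeta)/(2\ii)$. This
gives the same bound for $\|[P'(z),P(\zeta)]\|$. Integrating in the first
variable along the segment from $\zeta$ to $z$ gives
$\|[P(z),P(\zeta)]\|\le10^{8d}\omega$. Now take $z$ and $\zeta$ on the unit
circle, with real parts $s$ and $t$.
\end{proof}

\subsection{A stable system of almost linear length}

The loss in Lemma \ref{lem:goff} is exponential in the degree. We lower the
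degree by using several variables. Let $b,d\ge1$ satisfy $\binom{b+d}b\ge m$.
Choose distinct multi-indices $\alpha_1,\dots,\alpha_m\in\mathbb Z_{\ge0}^b$
with $|\alpha_i|\le d$. For $\mu=1,\dots,b$ and multi-indices $\gamma$ with
$|\gamma|\le2d$, consider the equations
\begin{equation}\label{eq:multi}
R_{\mu\gamma}(X):=\sum_{\substack{i<j\\ \alpha_i+\alpha_j=\gamma}}
(\alpha_{j\mu}-\alpha_{i\mu})\,[C_i,C_j]_X=0.
\end{equation}
For $b=1$, $d=m-1$ and $\alpha_i=i-1$, the nonempty sums are those of
\eqref{eq:short}.

\begin{theo}\label{th:stab}
For every $n$, all $C_1,\dots,C_m\in\H^n$ and every $X\succ0$,
\begin{equation}\label{eq:stab}
\max_{i<j}\|[C_i,C_j]_X\|_X\le10^{11d}\sum_{\mu,\gamma}\|R_{\mu\gamma}(X)\|_X.
\end{equation}
In particular, \eqref{eq:multi} is exact. For each $\eta>0$ there is a constant
$c=c(\eta)$ with the following property. For every $m\ge2$, one can choose
$b,d$ so that \eqref{eq:multi} has length at most $c\,m^{1+\eta}$ and
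$10^{11d}\le m^c$.
\end{theo}
\begin{proof}
We may take $X=I$. Let $\rho$ be the sum in \eqref{eq:stab}, and put
$A(x)=\sum_ix^{\alpha_i}C_i$. With $e_\mu$ the $\mu$th unit vector,
\[
[A(x),\partial_\mu A(x)]=\sum_{\gamma:\,\gamma_\mu\ge1}
x^{\gamma-e_\mu}R_{\mu\gamma}(I).
\]
Hence $\sum_\mu\|[A,\partial_\mu A]\|\le\rho$ on $[-1,1]^b$. For $x,y$ in this
cube, put
\[
B(t)=A\Big(\frac{x+y}2+t\,\frac{y-x}2\Big).
\]
The chain rule gives $\|[B(t),B'(t)]\|\le\rho$ on $[-1,1]$. By Lemma
\ref{lem:goff}, the polynomial
\[
\Psi(x,y)=[A(x),A(y)]=\sum_{i,j}x^{\alpha_i}y^{\alpha_j}[C_i,C_j]
\]
has norm at most $10^{8d}\rho$ on $[-1,1]^{2b}$. Its total degree is at most
$2d$.

Let $\xi+\ii\xi'$, with $\xi,\xi'\in\R^{2b}$, lie in the closed polydisc of
radius $\frac12$. For $\tau\in[-\frac12,\frac12]$, the point $\xi+\tau\xi'$
lies in $[-1,1]^{2b}$. Lemma \ref{lem:leg}, applied to
$\tau\mapsto\Psi(\xi+\tau\xi')$ at $\tau=\ii$, gives
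$\|\Psi(\xi+\ii\xi')\|\le10^{10d}\rho$. By Cauchy's estimate, every coefficient
of $\Psi$ has norm at most $2^{2d}10^{10d}\rho$. The $\alpha_i$ are distinct,
so each $[C_i,C_j]$ is such a coefficient. This proves \eqref{eq:stab}.

Given $\eta$, fix an integer $D\ge1$ with $(D+1)^\eta\ge4$, and put
$K_b=\binom{(D+1)b}b$. Let $b\ge1$ be the least integer with $K_b\ge m$, and
let $d=Db$. Then
\[
(D+1)^{b-1}\le K_{b-1}<m.
\]
It follows that $4^b\le4m^\eta$ and $b\le2\log_2m$. The latter inequality
bounds $10^{11d}$ by a power of $m$ whose exponent depends only on $D$.

Next, $\binom k{b-1}\le2\binom{k-1}{b-1}$ for $k>2(b-1)$. Applying this $D$
times gives
\[
K_b=(D+1)\binom{(D+1)b-1}{b-1}\le(D+1)2^DK_{b-1}<(D+1)2^Dm.
\]
The length of \eqref{eq:multi} is therefore at most
\[
b\binom{b+2d}b=b\prod_{j=1}^b\frac{2d+j}j\le b\,2^bK_b\le4^bK_b
\le4(D+1)2^Dm^{1+\eta}.\qedhere
\]
\end{proof}

\begin{exam}
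For the system \eqref{eq:short} itself, an exponential loss does occur. Let
$d=m-1$ and $X=I$. Take the matrices \eqref{eq:pauli}, where $u$ and $v$ are
the coefficient vectors of $f=(1+t)^d$ and $g=(1-t)^d$. Since
$fg'-f'g=-2d(1-t^2)^{d-1}$, the residuals of \eqref{eq:short} have total norm
$\sqrt8\,d\,2^d$. However,
$\|[S_i,S_{i+1}]\|=2\sqrt8\binom d{i-1}\binom di$, which has order $4^d/d$ for
$i$ nearest to $d/2$.\hfill$\diamond$
\end{exam}

\section{An equivalent condition via pairs}\label{sec:pair}

So far, all equations have shared one unknown $X$. We now let $X$ vary with the
equation. The result is a congruence counterpart of the Motzkin--Taussky
theorem \cite{MT}, by which a complex linear space of diagonalizable matrices
is commutative. The use of eigenvalue perturbation is in the spirit of Kato's
proof of that theorem \cite[Chapter II]{Ka}.

\begin{theo}\label{th:pair}
For $C_1,\dots,C_m\in\H^n$ with real span $\cL$, the following are equivalent.
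\begin{enumerate}[\rm(i)]
\item The matrices $C_1,\dots,C_m$ are SDC.
\item For all $A,B\in\cL$ there is $X\succ0$, which may depend on $A$ and $B$,
with $AXB=BXA$.
\item For all $A,B\in\cL$ and $x\in\C^n$, each of the conditions
\[
\text{\rm(a)}\ \ Ax=\ii Bx,\qquad\qquad
\text{\rm(b)}\ \ Ax=0\ \text{ and }\ Bx\in\ran A
\]
implies $Bx=0$.
\end{enumerate}
\end{theo}
\begin{proof}
(i$\Rightarrow$ii). This follows from Lemma \ref{lem:LN}.

\smallskip\noindent(ii$\Rightarrow$iii).
By Lemma \ref{lem:LN}, the pair $A,B$ is SDC. The assertion is invariant under
congruence, so assume $A=\diag(a_k)$ and $B=\diag(b_k)$ with real entries. In
case (a), $(a_k-\ii b_k)x_k=0$ gives $b_kx_k=0$. In case (b), we have $x_k=0$
if $a_k\ne0$, and $b_kx_k=0$ if $a_k=0$.

\smallskip\noindent(iii$\Rightarrow$i).
Assume $\cL\ne0$, and choose $J\in\cL$ of maximal rank. After a unitary
congruence, $J=\diag(J_1,0)$ with $J_1$ nonsingular. Let $B\in\cL$. For small
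real $\epsilon$, the Schur complement of the first block of $J+\epsilon B$ is
$\epsilon B_{22}+O(\epsilon^2)$. It vanishes by maximality of the rank, so
$B_{22}=0$. Thus $B\ker J\subseteq\ran J$, and (b) gives $B\ker J=0$. Every
element of $\cL$ is therefore supported on the first block. Condition (iii)
passes to that block, so we may assume that $J$ is nonsingular.

\smallskip\noindent\textit{Claim 1. For every $A\in\cL$, the matrix $J^{-1}A$
is diagonalizable with real eigenvalues.}
Suppose $Ax=(s+\ii\tau)Jx$ with $s,\tau$ real and $\tau\ne0$. Then (a), for the
pair $A-sJ,\ \tau J$, gives $x=0$. Suppose next that $s$ is real,
$(A-sJ)x=0$ and $(A-sJ)y=Jx$. Then (b), for the pair $A-sJ,\ J$, gives $x=0$.
So there are no nonreal eigenvalues and no nontrivial Jordan blocks.

\smallskip
Now choose $A\in\cL$ for which $J^{-1}A$ has the largest number of distinct
eigenvalues.

\smallskip\noindent\textit{Claim 2. For every $B\in\cL$, the matrix $J^{-1}B$
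acts as a real scalar on each eigenspace of $J^{-1}A$.}
Let $s$ be an eigenvalue of $J^{-1}A$, and put
$M(\epsilon)=J^{-1}(A+\epsilon B)$. For small real $\epsilon$, there is an
eigenvalue of $M(\epsilon)$ near each eigenvalue of $M(0)$. By the choice of
$A$, there is exactly one distinct eigenvalue $s(\epsilon)$ near $s$. The Riesz
projection $\Pi(\epsilon)$ for a small circle around $s$ is analytic in
$\epsilon$. So is the real number
$s(\epsilon)=\tr(M(\epsilon)\Pi(\epsilon))/\tr\Pi(\epsilon)$. By Claim 1,
\[
(A+\epsilon B-s(\epsilon)J)\,\Pi(\epsilon)=0.
\]
Differentiate at $\epsilon=0$ and apply the result to $x=\Pi(0)x$. This gives
\[
(B-s'(0)J)x=-(A-sJ)\Pi'(0)x,\qquad\text{while}\qquad(A-sJ)x=0.
\]
Condition (b), for the pair $A-sJ,\ B-s'(0)J$, yields $Bx=s'(0)Jx$, as claimed.

\smallskip
The eigenspaces of $J^{-1}A$ span $\C^n$. They are mutually orthogonal for the
form $y^*Jx$, because the eigenvalues are real and distinct. In each
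eigenspace, choose a basis that diagonalizes this form. By Claim 2, the union
of these bases diagonalizes every $B\in\cL$.
\end{proof}

\begin{coro}\label{co:one}
For every collection $C_1,\dots,C_m\in\H^n$ there are $A,B\in\cL$ such that the
single equation $AXB=BXA$ has the same positive definite solutions as
\eqref{eq:full}.
\end{coro}
\begin{proof}
If the collection is not SDC, Theorem \ref{th:pair} supplies a pair with no
solution $X\succ0$, so both sets are empty. If it is SDC, a generic pair works,
as in \cite{HK}. Indeed, after a congruence we may assume that the $C_i$ are
diagonal. The $(p,q)$ entry of $[\mathbf C(\lambda),\mathbf C(\mu)]_X$ is then
$X_{pq}f_{pq}(\lambda,\mu)$, where
\[
f_{pq}(\lambda,\mu)=\mathbf C(\lambda)_{pp}\mathbf C(\mu)_{qq}
-\mathbf C(\mu)_{pp}\mathbf C(\lambda)_{qq}.
\]
Choose $(\lambda,\mu)$ outside the zero sets of those $f_{pq}$ that are not
identically zero.
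\end{proof}

\begin{exam}
For $m\ge3$, no finite list of pairs fixed in advance can replace all pairs in
Theorem \ref{th:pair}(ii). Consider pairs
$\mathbf C(\lambda^{(k)}),\mathbf C(\mu^{(k)})$ with every
$\lambda^{(k)}\ne0$. Choose linearly independent $c,u,v\in\R^m$ with
$\langle c,\lambda^{(k)}\rangle\ne0$ for all $k$. Put $C_i=c_iI+\epsilon S_i$,
with $S_i$ from \eqref{eq:pauli}. For small $\epsilon>0$, every
$\mathbf C(\lambda^{(k)})$ is definite, so every listed pair is SDC. However,
$\dim\cL=3>n=2$, so the collection is not SDC. In particular, the equations
\eqref{eq:nodes} must share one $X$.\hfill$\diamond$
\end{exam}

\section{Conclusion and discussion}

The semidefinite criterion for SDC needs $2m-O(\log m)$ equations when these
are fixed real combinations of the original ones. Exactly $2m-3$ are needed for
infinitely many $m$. If the combination may depend on the matrices, one
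equation is enough.

Two questions remain. First, we have not determined $\nu(m)$ for every $m$. Our
lower bound passes through the immersion problem for real projective spaces,
and we do not know whether that obstruction is always sharp. Second, we do not
know whether a system of length $O(m)$ can satisfy an estimate like
\eqref{eq:stab} with a constant polynomial in $m$. The constants in Section
\ref{sec:stab} are large and have not been optimized, and we make no claim
about numerical performance.

\appendix
\section{A polynomial estimate}

\begin{lemm}\label{lem:leg}
Let $Q$ be a matrix polynomial of degree at most $D$. For every $x\in\C$ with
$|x|\le1$,
\[
\|Q(x)\|\le10^D\Big(\int_{-1/2}^{1/2}\|Q(t)\|^2\,dt\Big)^{1/2}.
\]
\end{lemm}
\begin{proof}
Let $L_k$ be the Legendre polynomials. The functions $\sqrt{2k+1}\,L_k(2t)$ are
orthonormal on $[-\frac12,\frac12]$. Laplace's formula
\[
L_k(w)=\frac1\pi\int_0^\pi\big(w+\sqrt{w^2-1}\cos\phi\big)^k\,d\phi
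\]
gives $|L_k(2x)|\le(2+\sqrt5)^k\le5^k$. Expand $Q$ in this basis and apply the
Cauchy--Schwarz inequality, using
\[
\sum_{k=0}^D(2k+1)25^k\le(D+1)^2\,25^D\le100^D.\qedhere
\]
\end{proof}

\end{document}
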